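# The Minimax Separation for Clustering Connected Families of Cyclically Shifted Waveforms in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far apart clusters of noisy waveforms must be when every waveform has an unknown cyclic offset and a cluster is assumed only to be connected. There are $n$ records with $T$ time points and $p$ channels, in white Gaussian noise of known variance $\sigma^2$. In squared registered distance, different clusters are at least $B$ apart. Each cluster has at least $m$ members and a spanning tree whose edges are at most $W$. For $2\le m\le n/4$ and large $nT$, we prove that, up to absolute constants, exact recovery over this class is possible if and only if

$$B-W\ \gtrsim\ \sigma\sqrt{B\log(nT)}+\min_{1\le k\le m}\Big\{(k-1)^2W+\sigma^2\sqrt{pT\log(nT)/k}\Big\}.$$

The choice $k=1$ gives the known guarantee for single linkage on pairwise registered distances. That guarantee is thus optimal when $W$ is large, and it can be improved by polynomial factors when $W$ is small and the clusters are large. The upper bound rests on a result that needs no cluster structure. For arbitrary signals, all registered distances can be estimated with an error governed by the nearest-neighbor radii of the two records involved. The estimator also selects its own smoothing filter. It is randomized and takes exponential time, so these are statistical limits and not a fast method.

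**Keywords:** curve registration; cyclic alignment; nonparametric clustering; minimax separation; distance denoising; exact recovery.

## 1 Introduction

Sensors on periodically operating equipment produce long records whose time origin is arbitrary. Two records of the same event may look unrelated until one is rotated into alignment with the other. Grouping such records is a basic problem in the analysis of phase and amplitude variation (Marron et al., 2015).

Two strategies are in use. Template methods align many records to a common shape (Liu and Yang, 2009; Paparrizos and Gravano, 2015). They average away noise, but they need each cluster to have a center. Pairwise methods register each pair separately and cluster the resulting distances. They allow clusters of any shape, but each comparison bears the full noise of two records.

Our starting point is the manuscript that introduces the pairwise method TC-CyclicClust, cited below as [TC]. It describes clusters through a between-cluster gap $B$ and a spanning-tree radius $W$, both in squared registered distance. Put $D=pT$ and $L=\log(nT)$. For pure cyclic shifts, equal noise variances and no smoothing, its recovery condition has the form

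$$B-W\gtrsim\sigma\sqrt{BL}+\Phi,\qquad \Phi=\sigma^2\sqrt{DL}. \tag{1}$$

That manuscript also gives a lower bound for its own algorithm, on six records and without the logarithm. This leaves the main question open. Is $\Phi$ the price of dispensing with templates, or can one average across records while assuming only connectivity?

Related work covers other settings. For Gaussian mixtures without shifts, the exact-recovery rate is known (Ndaoud, 2022; Even, Giraud and Verzelen, 2024). The latter paper also analyzes single linkage. Collier (2012) obtains testing rates, up to logarithms, for two shifted curves. Romanov, Bendory and Ordentlich (2021) study the estimation of one generic template in high dimension. Arias-Castro (2011) and Chaudhuri and Dasgupta (2010) treat nonparametric clusters sampled from a distribution. Closest in spirit, Huang, Jiradilok and Mossel (2026) denoise distances by extracting local groups and averaging over them, in a model with noisy pairwise measurements of sampled points. Here the signals are deterministic, the noise is attached to the records, and the alignments must be found along with the groups.

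We prove three results, all for white Gaussian noise of known variance.

1. **Denoising without structural assumptions.** Every registered distance can be estimated almost as if each record's nearest neighbors, their alignments and the best filter were known (Theorem 1). With a suitable filter family, the error is controlled by the number of shifted signals near each record. Smoothing and pooling then become two cases of one operation (Corollary 1).

2. **A weaker recovery condition.** Single linkage on the denoised distances succeeds with $\Phi$ in (1) replaced by
$$\Psi=\min_{1\le k\le m}\{(k-1)^2W+\Phi/\sqrt k\}, \tag{2}$$
where $m$ is a lower bound on the cluster sizes (Theorem 2). The procedure does not use $B$, $W$ or $m$.

3. **A matching lower bound.** For $2\le m\le n/4$ and large $nT$, no procedure improves this condition by more than a constant factor (Theorem 3). Both $\log n$ and $\log T$ are needed.

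Two obstacles stand in the way of pooling. The noise energy of a record fluctuates by about $\sigma^2\sqrt D$, so its neighbors cannot be identified from pairwise distances at finer scales. And if we search all aligned groups for the best match to a record, we fit that record's noise and incur a bias that can be of order $\Phi$.

We overcome both by building a list of at most $n+1$ groups, one of which improves on the current match. A record is retired the first time it matches a listed group. Until then, its test noise has no influence on the list. Listing first and selecting afterwards is an idea from list-decodable estimation (Charikar, Steinhardt and Valiant, 2017). The retirement argument is related to the sparse vector technique and its uses in adaptive data analysis (Blum and Hardt, 2015; Kaplan, Mansour and Stemmer, 2021).

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. Sections 5 and 6 contain the proofs.

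## 2 Algorithm: Pooled Estimation of Registered Distances

We observe
$$x_i=g_i+\sigma\varepsilon_i\in\mathbb R^{T\times p},\qquad i=1,\dots,n,$$
where $n\ge2$, the signals $g_i$ are arbitrary, and all noise entries are independent $N(0,1)$. Norms and inner products are Frobenius. For $h\in\mathbb Z_T$, let $S_h$ shift all channels cyclically by $h$. The registered distance
$$d(u,v)=\min_h\|u-S_hv\|$$
satisfies the triangle inequality. We use all shifts, with no centering or boundary correction.

A *filter* is an orthogonal projection that commutes with every shift. Examples are low-pass projections and projections onto subsets of channels. Fix a family $\mathcal P$ of $J$ filters containing the identity, and fix $\delta\in(0,1/2]$. For $\Pi\in\mathcal P$ and $1\le k\le n$, put
$$\ell=C_0\log(nTJ/\delta),\qquad \eta(k,\Pi)=\sigma^2\Big\{\sqrt{\ell\operatorname{rank}(\Pi)/k}+\ell\Big\}.$$
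The absolute constants $C_0$, $\Lambda$ and $\lambda$ used in this section are fixed in Section 5.

**Copies.** A *copy of variance $v$* is an array $X=(X_1,\dots,X_n)$ consisting of the signals plus white Gaussian noise of variance $v$. Let $U$ be independent white Gaussian noise of variance $v$, and let $0<a<1$. Then
$$X+\sqrt{(1-a)/a}\,U\qquad\text{and}\qquad X-\sqrt{a/(1-a)}\,U$$
are independent copies of variances $v/a$ and $v/(1-a)$. This device is standard; see Rasines and Young (2023). Repeating it splits $X$ into independent copies of any variances $v_1,v_2,\dots$ with $\sum_s v/v_s\le1$.

**Pools.** A *$k$-pool* $A$ is a set of $k$ pairs $(j,h)$ with distinct record indices $j$. There are at most $(nT)^k$ such pools. For any array $X$, including the signal array $g$, define
$$X_A=\frac1k\sum_{(j,h)\in A}S_hX_j,\qquad X_\emptyset=0.$$
Given three independent copies $X,Y,Z$, the *score* of record $j$ against $A$ is
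$$F_\Pi(j,h,A)=\langle S_hZ_j-\Pi X_A,\ S_hZ_j-\Pi Y_A\rangle .$$
It estimates $\|S_hg_j-\Pi g_A\|^2$ up to an offset that depends only on $j$. We omit $\Pi$ when the copies are already filtered.

The first routine improves a pool $P$ whose mean is within distance $R$ of record $i$. Ties are broken in a fixed order.

**Algorithm 1: Refine$(i,P,R)$, for a fixed pool size $k$.** Each step uses three fresh copies, called $X,Y,Z$ within that step.

1. For each $j$, let $H_j=\{h:F(j,h,P)\le\min_{h'}F(j,h',P)+R^2/20\}$.

2. Start with the list $\{P\}$ and with all records active. Call a $k$-pool $A$ *eligible* if every $(j,h)\in A$ has $j$ active and $h\in H_j$, and
$$R^2/2\le\langle X_A-X_P,\ Y_A-Y_P\rangle\le2R^2 .$$
Repeat the following at most $n$ times, stopping if no pool is eligible. Add the first eligible pool $A$ to the list. Then retire every active record $j$ for which some $h\in H_j$ satisfies
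$$G(j,h,A):=\langle X_A-X_P,\ 2S_hZ_j-Y_A-Y_P\rangle\ge R^2/3 .$$

3. Return the listed pool $A$ that minimizes $\min_hF(i,h,A)$.

The statistic $G(j,h,A)$ estimates the improvement $\|S_hg_j-g_P\|^2-\|S_hg_j-g_A\|^2$.

**Algorithm 2: Pooled cyclic clustering.**

1. Split the data into six independent copies of variance $6\sigma^2$.

2. For each triple $(i,k,\Pi)$, do the following separately.
   - Apply $\Pi$ to the first copy. Within the range of $\Pi$, split the result into one copy $X$ of variance $12\sigma^2$ and, for each $t\ge1$, nine copies of variance $216\sigma^2t^2$.
   - Put $R_t^2=\Lambda\,\eta(k,\Pi)(10/9)^t$. Let $t_0$ be the least $t\ge1$ with $R_t\ge\|X_i\|+\sigma\sqrt{24\ell}$.
   - Starting from $P=\emptyset$, set $P\leftarrow\text{Refine}(i,P,R_t)$ for $t=t_0,\dots,1$, using the nine copies with index $t$. Call the result $P(i,k,\Pi)$.

3. With the next three copies, choose for each $i$ the triple $(k,\Pi,h)$ minimizing
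$$F_\Pi(i,h,P(i,k,\Pi))+\lambda\,\eta(k,\Pi).$$
For this choice, define the linear map $M_iX=S_{-h}\Pi X_{P(i,k,\Pi)}$.

4. With the last two copies $X,Y$, compute for $i\ne j$ the symmetric dissimilarities
$$\widehat\Delta_{ij}=\min_h\big\langle M_iX-S_hM_jX,\ \ 2(Y_i-S_hY_j)-(M_iY-S_hM_jY)\big\rangle .$$

5. Apply single linkage to $\widehat\Delta$ and cut at the given number $K$ of clusters.

The splitting in Step 2 is possible because $\frac12+\sum_{t\ge1}(4t^2)^{-1}<1$. Each call to Refine enumerates up to $(nT)^k$ pools, which dominates the cost.

## 3 Theory

Write $d_{ij}=d(g_i,g_j)$. Let $r_k(i)$ be the $k$th smallest of $d_{i1},\dots,d_{in}$, so that $r_1(i)=0$. The *resolution* at record $i$ is
$$\rho_i^2=\min_{1\le k\le n,\ \Pi\in\mathcal P}\big\{r_k(i)^2+\|g_i-\Pi g_i\|^2+\eta(k,\Pi)\big\}. \tag{3}$$
The three terms are the bias from pooling, the bias from filtering, and the remaining noise.

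**Theorem 1.** *There is an absolute constant $C$ such that, for arbitrary signals, with probability at least $1-\delta$,*
$$|\widehat\Delta_{ij}-d_{ij}^2|\le C\big(\rho_i^2+\rho_j^2+\sigma\sqrt\ell\,d_{ij}\big)\qquad\text{for all }i\ne j. \tag{4}$$

The bound is local. Adding arbitrary further records can worsen it only through $\ell$. Pooling enters through $r_k^2$ and not through the larger cross term $r_kd_{ij}$. This allows one formula to cover both $B\gg W$ and $B\approx W$.

A smooth or periodic signal is close to some of its own shifts, and these can be counted as neighbors too. Let
$$N_i(r)=\#\{(j,h):\|g_i-S_hg_j\|\le r\}.$$

**Corollary 1.** *There is an explicit family $\mathcal P$, depending only on $T$ and $p$, for which $\ell\le C\{\log(n/\delta)+\log^2(2T)\}$ and, for all signals and all $i$,*
$$\rho_i^2\le\sigma^2\ell+\inf_{r\ge0}\Big\{9r^2+2\sigma^2\sqrt{D\ell/N_i(r)}\Big\}.$$

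Thus one procedure obtains the gains from a rolling window, from averaging over cycles of unknown period, and from similar records.

We turn to clustering. For $0\le W<B$, let $\Theta(B,W,m)$ consist of all signal arrays together with a partition into $K\ge2$ clusters such that:

- every cluster has at least $m$ members;
- every cluster has a spanning tree whose edges satisfy $d_{ij}^2\le W$;
- records in different clusters satisfy $d_{ij}^2\ge B$.

The value of $K$ may vary over the class, and it is revealed to the procedure. Recall $L=\log(nT)$ and the quantity $\Psi$ in (2).

**Theorem 2.** *There is an absolute constant $C_1$ with the following properties for every element of $\Theta(B,W,m)$.*

*(a) If $B-W\ge C_1(\sigma\sqrt{B\ell}+\max_i\rho_i^2)$, then Algorithm 2 returns the true partition with probability at least $1-\delta$.*

*(b) Take $\mathcal P=\{I\}$ and $\delta=1/(nT)$. If*
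$$B-W\ge C_1\big(\sigma\sqrt{BL}+\Psi\big),$$
*then Algorithm 2 returns the true partition with probability at least $1-1/(nT)$.*

**Theorem 3.** *There are absolute constants $c,C_2>0$ such that the following holds. Suppose $nT\ge C_2$, $2\le m\le n/4$, $0\le W<B$, and*
$$B-W\le c\big(\sigma\sqrt{BL}+\Psi\big).$$
*Then every procedure, possibly randomized and knowing $K,B,W,m,\sigma$, fails to return the true partition with probability at least $1/3$ on some element of $\Theta(B,W,m)$.*

The minimum in (2) is attained, up to constants, at $k\asymp(\Phi/W)^{2/5}$ truncated to $[1,m]$. This gives three regimes.

| Spanning-tree radius | Order of $\Psi$ | Records pooled |
|---|---|---|
| $W\ge\Phi$ | $\Phi$ | $1$ |
| $\Phi m^{-5/2}\le W\le\Phi$ | $\Phi^{4/5}W^{1/5}$ | $(\Phi/W)^{2/5}$ |
| $W\le\Phi m^{-5/2}$ | $\Phi/\sqrt m$ | $m$ |

In the first regime, condition (1) is optimal among all procedures, including the logarithm left open in [TC]. The same is true whenever $m$ is bounded.

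In the second regime, connectivity alone lowers the exponent of the dimension. For fixed $W>0$ and $\sigma$ and sufficiently large clusters, the required separation is of order $(DL)^{2/5}$, compared with $(DL)^{1/2}$ in (1).

The third regime includes template models, where $W=0$ and the threshold is $B\asymp\sigma^2(L+\sqrt{DL/m})$. For $T=1$ this is the Gaussian mixture rate cited in Section 1. Unknown shifts therefore cost only the replacement of $\log n$ by $\log(nT)$.

The dependence on $N_i$ in Corollary 1 is also sharp in the worst case, up to logarithms. Suppose $\omega$ divides $T$, the signals have period $T/\omega$, and $W=0$. Then $N_i(0)\ge m\omega$. Averaging over periods is sufficient and, after rescaling, gives the same model with length $T/\omega$. Under its conditions for that length, Theorem 3 requires $B\gtrsim\sigma^2\sqrt{D/(m\omega)}$.

## 4 Discussion and Future Work

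The proofs of Theorems 1 and 2 use only that the shifts form a finite group of orthogonal maps. They therefore apply to any such group, with its order in place of $T$ inside the logarithms. They also apply within any shift-invariant subspace, such as the centered waveforms. Theorem 3 is proved for the uncentered cyclic model with no smoothness restriction.

Known unequal variances can be raised to a common value by adding noise. Unknown variances, which [TC] allows, are not covered, because the splitting step needs $\sigma$.

We have not found a polynomial-time method attaining Theorem 2(b), and we have not determined sharp constants. Restricting the algorithm to $k\le k_0$ limits each search to $(nT)^{k_0}$ pools. Theorem 1 then holds with the same restriction in (3).

## 5 Proof of Theorem 1

The proof has three ingredients: a tail bound for inner products, its consequence for scores, and a contraction property of Refine. We state them here and prove them in Section 5.3. The letter $C$ denotes absolute constants that may change from line to line.

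**Lemma 1.** *Let $\xi,\xi'$ be independent centered Gaussian vectors with $\operatorname{Cov}\xi\preceq aI$, $\operatorname{tr}\operatorname{Cov}\xi\le\beta$ and $\operatorname{Cov}\xi'\preceq a'I$. For fixed $u,u'$ and $\tau>0$, with probability at least $1-5e^{-\tau}$, we have $\|\xi\|\le\sqrt\beta+\sqrt{2a\tau}$ and*
$$|\langle u+\xi,u'+\xi'\rangle-\langle u,u'\rangle|\le\sqrt{2a\tau}\,\|u'\|+\sqrt{2a'\tau}\,\big(\|u\|+\sqrt\beta+\sqrt{2a\tau}\big).$$

**Lemma 2.** *Let $X,Y,Z$ be independent copies of variance $v$. Fix $j,h$, a filter $\Pi$ of rank $q$, and $A$, either a $k$-pool or empty. Put*
$$u=S_hg_j-\Pi g_A,\qquad\zeta_j=\|Z_j-g_j\|^2,\qquad\bar\eta=v\big(\sqrt{q\tau/k}+\tau\big).$$
*With probability at least $1-10e^{-\tau}$,*
$$\big|F_\Pi(j,h,A)-\zeta_j-\|u\|^2\big|\le C\big(\sqrt{\bar\eta}\,\|u\|+\bar\eta\big).$$

**Lemma 3.** *There is an absolute constant $\epsilon>0$ with the following property. Suppose the signals and the nine copies, each of variance $v$, lie in a shift-invariant subspace of dimension $q$. Let $P$ be a fixed $k$-pool or empty. Assume $\tau\ge\log(nT)$ and*
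$$d(g_i,g_P)\le R,\qquad r_k(i)\le\epsilon R,\qquad v\big(\sqrt{q\tau/k}+\tau\big)\le\epsilon^2R^2 .$$
*Then, with probability at least $1-C(nT)^2e^{-\tau}$, the pool $P'$ returned by Refine satisfies $d(g_i,g_{P'})^2\le0.9R^2$.*

**Step 1: A good candidate exists.** Fix $i$ and $\Pi$, and write $\eta_k=\eta(k,\Pi)$. Let $k$ be the largest index with $r_k(i)^2\le\eta_k$; it exists because $r_1(i)=0$. For $k'\le k$ we have $\eta_{k'}\ge\eta_k$. For $k'>k$ we have $r_{k'}(i)^2>\eta_{k+1}\ge\eta_k/\sqrt2$. Hence
$$\eta_k\le\sqrt2\,\min_{k'}\{r_{k'}(i)^2+\eta_{k'}\}. \tag{5}$$

Consider the run $(i,k,\Pi)$. Its signals are the $\Pi g_j$, and filtering cannot increase neighbor radii. The Gaussian tail bound in the direction of $\Pi g_i$ gives $R_{t_0}\ge\|\Pi g_i\|$, except with probability $e^{-\ell}$.

In round $t$, apply Lemma 3 conditionally on the preceding rounds, with $v=216\sigma^2t^2$ and $\tau=\ell+t$. Since $\ell\ge1$,
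$$v\big(\sqrt{q\tau/k}+\tau\big)\le216\,t^2(1+t)\,\eta_k .$$
Choose $\Lambda$ so large that $216t^2(1+t)\le\epsilon^2\Lambda(10/9)^t$ for all $t\ge1$. Then the noise condition holds, and so does $r_k(i)\le\sqrt{\eta_k}\le\epsilon R_t$. Each successful round reduces the bound on the distance from $R_t$ to $R_{t-1}$.

Summing the failure probabilities over $t$ shows that $P=P(i,k,\Pi)$ satisfies $d(\Pi g_i,\Pi g_P)^2\le\Lambda\eta_k$, except with probability $C(nT)^2e^{-\ell}$. Since $\Pi$ commutes with shifts,
$$d(g_i,\Pi g_P)^2=\|g_i-\Pi g_i\|^2+d(\Pi g_i,\Pi g_P)^2 .$$
Take $\Pi$ to be the minimizer in (3) and use (5). Then every record $i$ has a candidate with
$$d(g_i,\Pi g_P)^2+\eta(k,\Pi)\le C\rho_i^2. \tag{6}$$

**Step 2: A good candidate is selected.** The candidate pools are independent of the copies used in Step 3 of Algorithm 2. Apply Lemma 2 with $\tau=\ell$ to all $n^2JT$ scores. For a large absolute constant $\lambda$, each score differs from $\zeta_i+\|u\|^2$ by at most $\frac12(\|u\|^2+\lambda\eta(k,\Pi))$. The selected candidate therefore minimizes $\|u\|^2+\lambda\eta(k,\Pi)$ up to a factor of three. By (6), the selected $(k_i,\Pi_i)$ and $M_i$ satisfy
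$$\|g_i-M_ig\|^2+\eta(k_i,\Pi_i)\le C\rho_i^2. \tag{7}$$

**Step 3: The distances are accurate.** Condition on the maps $M_i$. Fix $i,j,h$, and put $z=g_i-S_hg_j$ and $u=M_ig-S_hM_jg$. The inner product in Step 4 of Algorithm 2 has mean
$$\langle u,2z-u\rangle=\|z\|^2-\|z-u\|^2 .$$
By (7), $\|z-u\|\le C(\rho_i+\rho_j)$.

The two factors of this inner product are independent, and each has noise covariance at most $C\sigma^2I$. The covariance of the first has trace at most
$$C\sigma^2\{\operatorname{rank}(\Pi_i)/k_i+\operatorname{rank}(\Pi_j)/k_j\}.$$
Apply Lemma 1 with $\tau=\ell$, and use (7) and $\sigma^2\ell\le\rho_i^2$. The inner product then differs from $\|z\|^2$ by at most $C(\rho_i^2+\rho_j^2)+\kappa\|z\|$, where $\kappa=C\sigma\sqrt\ell$.

The optimal shift gives the upper bound in (4). Every shift has $\|z\|\ge d_{ij}$, which implies
$$\|z\|^2-\kappa\|z\|\ge d_{ij}^2-\kappa d_{ij}-\kappa^2/4 .$$
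This gives the lower bound.

The total failure probability is at most $C(nT)^3Je^{-\ell}$. Since $nTJ/\delta\ge4$, it is at most $\delta$ when $C_0$ is large. ∎

### 5.1 Proof of Theorem 2

Work on the event (4), and let $\rho=\max_i\rho_i$. Every edge of the within-cluster spanning trees has
$$\widehat\Delta_{ij}\le W+C\big(2\rho^2+\sigma\sqrt{\ell W}\big).$$
The condition in (a) implies $\sqrt B\ge C_1\sigma\sqrt\ell$. For large $C_1$, the function $s^2-C\sigma\sqrt\ell\,s$ is therefore increasing on $s\ge\sqrt B$. So every between-cluster pair has
$$\widehat\Delta_{ij}\ge B-C\big(2\rho^2+\sigma\sqrt{\ell B}\big).$$
For large $C_1$, the second bound strictly exceeds the first. At a threshold between them, the connected components are exactly the clusters, so single linkage returns the true partition. This is the spanning-tree argument of [TC, Lemma 8].

For (b), we have $\ell=2C_0L$. For $k\le m$, growing a subtree from record $i$ reaches $k$ records within $k-1$ edges. Hence $r_k(i)^2\le(k-1)^2W$, and $\rho^2\le C(\sigma^2L+\Psi)$. The condition in (b) also gives $\sigma^2L\le\sigma\sqrt{BL}$. The argument above now applies after enlarging $C_1$. ∎

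### 5.2 Proof of Corollary 1

Let $M=\lceil32\log(2T)\rceil$. To each tuple $(h_1,\dots,h_M)\in\mathbb Z_T^M$, associate the filter that keeps the frequencies $f$ with
$$\frac1M\sum_{s=1}^M\cos(2\pi fh_s/T)\ge\frac34 .$$
The zero tuple gives the identity, and $J\le T^M$. This proves the bound on $\ell$.

Fix $i$ and $r$. Put $H=\{h:\|g_i-S_hg_i\|\le2r\}$, and let $k$ be the number of records within registered distance $r$ of $g_i$. If two shifts both bring one record within $r$ of $g_i$, their difference lies in $H$. Thus $N_i(r)\le k|H|$.

Call $f$ *large* if the mean of $\cos(2\pi fh/T)$ over $h\in H$ is at least $1/2$. By Parseval's identity, at most $4T/|H|$ frequencies are large. Draw the $h_s$ independently and uniformly from $H$. By Hoeffding's inequality, each other frequency is kept with probability at most $e^{-M/32}\le1/(2T)$. Some tuple from $H$ therefore keeps only large frequencies. Its filter satisfies $\operatorname{rank}(\Pi)/k\le4D/N_i(r)$.

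Each discarded frequency has $M^{-1}\sum_s|1-e^{2\pi\mathrm i fh_s/T}|^2\ge1/2$. Hence
$$\tfrac12\|g_i-\Pi g_i\|^2\le\frac1M\sum_s\|g_i-S_{h_s}g_i\|^2\le4r^2 .$$
Insert this $k$ and $\Pi$ into (3). ∎

### 5.3 Proofs of the Auxiliary Results

**Proof of Lemma 1.** The norm bound is Gaussian concentration, and it fails with probability at most $e^{-\tau}$. The error in the inner product equals $\langle\xi,u'\rangle+\langle u+\xi,\xi'\rangle$. Apply the two-sided Gaussian tail bound to the first term, and to the second term conditionally on $\xi$. ∎

**Proof of Lemma 2.** Put $e=S_h(Z_j-g_j)$, $\xi=\Pi(X_A-g_A)$ and $\xi'=\Pi(Y_A-g_A)$. These vectors are independent, and
$$F_\Pi(j,h,A)-\zeta_j=\langle u-\xi,\ u+e-\xi'\rangle+\langle u-\xi',\ e\rangle .$$
Apply Lemma 1 to both terms with $a=v/k$, $\beta=vq/k$ and $a'=2v$. ∎

**Proof of Lemma 3.** Rescale so that $R=1$. Constants in $O(\epsilon)$ are absolute, and $\epsilon$ is taken small at the end. Call an estimate of $\langle u,u'\rangle$ *accurate* if its error is $O(\epsilon)(1+\|u\|^2+\|u'\|^2)$.

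*Scores.* Step 1 uses $nT$ scores. Step 3 uses at most $(n+1)T$ scores, on a list that is independent of its copies. By Lemma 2, except with probability $C(nT)^2e^{-\tau}$, all these scores satisfy
$$F-\zeta_j=\|u\|^2+O(\epsilon)(1+\|u\|^2). \tag{8}$$

*Bounds uniform over pools.* Let $X,Y,Z$ be the copies in Step 2. The noise in $X_A-X_P$ has covariance at most $4vI/k$, even if the two pools overlap. Consider
$$\langle X_A-X_P,\ Y_A-Y_P\rangle,\qquad\langle X_A-X_P,\ 2Z_A-Y_A-Y_P\rangle,\qquad\langle X_A-X_P,\ 2S_hg_j-Y_A-Y_P\rangle. \tag{9}$$
Apply Lemma 1 with $a=4v/k$, $\beta=4vq/k$, $a'=8v/k$ and tail parameter $k\tau$. A union bound over $A,j,h$ costs
$$C(nT)^{k+1}e^{-k\tau}\le C(nT)^2e^{-\tau}.$$
Outside this event, all quantities in (9) are accurate, and for every $A$,
$$\sqrt{v\tau}\,\|X_A-X_P\|\le O(\epsilon)(1+\|g_A-g_P\|). \tag{10}$$

*Individual tests.* For each $j$, consider a modified run of Step 2 in which record $j$ is never retired. This run lists at most $n$ new pools. It does not depend on $Z_j$, because $Z_j$ is used only to decide whether $j$ retires. Condition on everything except $Z_j$. The Gaussian tail bound gives
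$$|\langle X_A-X_P,\ S_h(Z_j-g_j)\rangle|\le\sqrt{2v\tau}\,\|X_A-X_P\|$$
for all shifts $h$ and all pools $A$ in the modified run. This holds for all $j$ except with probability $2n^2Te^{-\tau}$.

The actual run selects the same pools as the modified run, up to and including the step at which $j$ retires. Combine this with (10) and the third quantity in (9). It follows that *every statistic $G(j,h,A)$ evaluated on an active record is accurate*. The rest of the proof is deterministic.

*Each listed pool retires a record.* Accuracy of the first quantity in (9) shows that every eligible pool satisfies
$$\tfrac12-O(\epsilon)\le\|g_A-g_P\|^2\le2+O(\epsilon). \tag{11}$$
The average of $G(j,h,A)$ over $(j,h)\in A$ is the second quantity in (9). It equals $\|g_A-g_P\|^2+O(\epsilon)$, which exceeds $1/3$. So at least one member of $A$ retires.

*The list contains a good pool.* We claim that some listed pool has $d(g_i,g_A)^2\le0.8$. Put $s=d(g_i,g_P)^2\le1$. If $s\le0.8$, then $P$ itself works, so assume $s>0.8$.

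Let $g^*$ be the shift of $g_i$ closest to $g_P$. Form a pool $A^*$ from the $k$ nearest records to $g_i$, each shifted to lie within $\epsilon$ of $g^*$. For $(j,h_j)\in A^*$, the triangle inequality shows that both $\|S_{h_j}g_j-g_P\|^2$ and $d(g_j,g_P)^2$ equal $s+O(\epsilon)$. By (8), $h_j\in H_j$, and
$$\|S_hg_j-g_P\|^2\le1+\tfrac1{20}+O(\epsilon)\qquad\text{for all }h\in H_j. \tag{12}$$
Also $\|g_{A^*}-g_P\|^2=s+O(\epsilon)$. Thus $A^*$ stays eligible as long as all its members are active.

Every step retires a record, so within $n$ steps some member $j$ of $A^*$ retires. Say it does so through a pool $A$ and a shift $h\in H_j$. By (11) and (12), the signal vectors in that test have bounded norms, so its error is $O(\epsilon)$. Therefore
$$\|S_hg_j-g_A\|^2\le1+\tfrac1{20}-\tfrac13+O(\epsilon).$$
Since $d(g_i,g_j)\le\epsilon$, we get $d(g_i,g_A)^2\le0.8$ for small $\epsilon$. This proves the claim.

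By (8), Step 3 now returns a pool with $d(g_i,g_{P'})^2\le0.8+O(\epsilon)\le0.9$. ∎

## 6 Proof of Theorem 3

Set $\sigma=1$, $b=\sqrt B$, $w=\sqrt W$ and $\gamma=b-w$. Let $e$ be the constant waveform of unit norm, which every shift fixes. Terms $o(1)$ tend to zero as $nT\to\infty$, uniformly in the other parameters. We distinguish two ranges.

- The records are *long* if $T\ge n^{12}$. Then $T$ is large and $L\le2\log T$.
- The records are *short* if $T<n^{12}$. Then $n$ is large and $L\le13\log n$.

A *hypothesis* is a partition together with a distribution on signals, such that the pair belongs to $\Theta(B,W,m)$ with probability at least $0.99$. Each family below consists of hypotheses with distinct partitions and the same $K$. By the standard testing bounds (Tsybakov, 2009, Chapter 2), it suffices to construct one of the following.

- **(A)** For short records, at least $n/2$ hypotheses whose data laws have Kullback–Leibler divergence at most $L/200$ from a common law. Fano's inequality then gives average error at least $1/2$.
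- **(B)** For long records, two hypotheses whose data laws are at total variation distance $o(1)$. Their average error is at least $1/2-o(1)$.

Discarding signals outside the class loses at most $0.01$, so either construction proves the theorem.

**Step 1: The case $\gamma\le\sqrt L/20$.**

For long records, let $f$ be a unit spike at one time point of one channel. Place records $2,\dots,n$ at $bf$ or $-bf$, with at least $m$ at each. Under the two hypotheses, record 1 is $\gamma S_hf$ or $-\gamma S_hf$, with $h$ uniform. It is at registered distance $w$ from the group of its own sign and at least $b$ from the other group. The two groups are at least $b$ apart.

Under either hypothesis, the $\chi^2$ divergence of the law of $x_1$ from pure noise is $(e^{\gamma^2}-1)/T=o(1)$. This gives (B).

For short records with $b\le2w$, take the reference signals $g_j=jwe$. For $m<l\le n-m+1$, hypothesis $l$ moves record $l$ to $(lw+\gamma)e$. Since $\gamma\le w$, the clusters $\{1,\dots,l-1\}$ and $\{l,\dots,n\}$ are connected at scale $w$ and separated by $b$. The divergence from the reference is $\gamma^2/2$.

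For short records with $b>2w$, the reference places the first $m$ records at $be$ and the others at zero. Hypothesis $l>m$ moves record $l$ to $be$. The divergence is $b^2/2\le2\gamma^2\le L/200$. Both constructions give (A).

**Step 2: Hidden Gaussian components.** From now on, $\gamma>\sqrt L/20$. Then
$$B-W\ge\gamma b\ge\max\{\sqrt{BL}/20,\ L/400\}.$$
For $c\le1/40$, the assumption of the theorem yields $B-W\le2c\Psi$, and hence $\Psi\ge L/(800c)$. Also $\Psi\le\sqrt{DL}$. Put $\alpha=1/250$ and $E=\alpha\Psi$. For a small absolute $c$, we obtain
$$B-W\le0.7E,\qquad D\ge4000L. \tag{13}$$

Let $V=e^\perp$, of dimension $q=D-1\ge D/2$. Given an $n\times n$ correlation matrix $\Gamma$, draw centered jointly Gaussian $u_1,\dots,u_n\in V$ with
$$\operatorname{Cov}(u_i,u_j)=(E/q)\,\Gamma_{ij}I_V .$$
The signals will be $g_j=s_je+S_{h_j}u_j$. For any shifts $h_j$, they satisfy $d_{ij}^2=(s_i-s_j)^2+d(u_i,u_j)^2$.

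Each $\|u_i-u_j\|^2$ is a multiple of a $\chi^2_q$ variable. So is $\|u_i-S_hu_j\|^2$ when $\Gamma_{ij}=0$. Use the bound $\mathbb P(|\chi^2_q/q-1|>0.1)\le2e^{-q/800}$, together with (13) and a union bound over $i,j,h$. With probability at least $0.99$,
$$d(u_i,u_j)^2\le2.2E(1-\Gamma_{ij})\ \text{ for all }i,j,\qquad d(u_i,u_j)^2\ge1.8E\ \text{ whenever }\Gamma_{ij}=0. \tag{14}$$

We next construct a reference correlation matrix $\Gamma$, at least $n/2$ hypotheses with matrices $\Gamma^{(l)}$ and common levels $s_j$, and a number $\kappa\ge1$, such that
$$\max_i\sum_j(\Gamma^{(l)}_{ij})^2\le4\kappa,\qquad\|\Gamma^{(l)}-\Gamma\|_F^2\le64\kappa,\qquad\kappa E^2\le4\alpha^2DL. \tag{15}$$

**Step 3: A chain with one missing link, when $W\ge1.1E$.** Put $s_j=j\sqrt{W-1.1E}$. Let $\Gamma$ be tridiagonal, with ones on the diagonal and $1/2$ next to it. For $m<l\le n-m+1$, obtain $\Gamma^{(l)}$ by setting the entries $(l-1,l)$ and $(l,l-1)$ to zero. These matrices are diagonally dominant, so they are correlation matrices.

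The clusters under hypothesis $l$ are $\{1,\dots,l-1\}$ and $\{l,\dots,n\}$. By (14), consecutive records within a cluster have $d_{ij}^2\le W$. By (13) and (14), records in different clusters have $d_{ij}^2\ge W+0.7E\ge B$. Conditions (15) hold with $\kappa=1$.

**Step 4: Slowly turning chains, when $W<1.1E$.** Now $B\le1.8E$ by (13). Put $s_j=0$. Divide the records into $\lfloor n/m\rfloor$ consecutive blocks with sizes in $[m,2m)$. These blocks are the clusters. Take $\Gamma$ block diagonal, so that (14) gives the required separation.

Let $k=\lceil\sqrt{4E/W}\rceil$, with $k=\infty$ if $W=0$, and put $\kappa=\min(k,m)$. If $k\ge m$, set $\Gamma_{ij}=1$ within each block. Otherwise, within each block set
$$\Gamma_{ij}=\frac{\sum_{t\in\mathbb Z}a_{t-i}a_{t-j}}{\sum_{t\in\mathbb Z}a_t^2},\qquad a_t=(k-|t|)_+ .$$
In the latter case, $\sum_t(a_{t+1}-a_t)^2=2k$ and $\sum_ta_t^2\ge2k^3/3$. Hence $2(1-\Gamma_{j,j+1})\le3/k^2$ within a block. By (14), consecutive records in a block have $d_{ij}^2\le3.3E/k^2\le W$. In the former case their distance is zero. In both cases each row of $\Gamma$ has at most $4\kappa$ nonzero entries, all in $[0,1]$.

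For each $l$ outside the first block, hypothesis $l$ exchanges records 1 and $l$. There are at least $n/2$ such hypotheses. Their partitions are distinct, because the cluster containing record 2 determines $l$. An exchange changes only two rows and two columns of $\Gamma$, which gives the second condition in (15).

Finally, $(\kappa-1)^2W\le4E\le\Psi/2$. Inserting $\kappa$ into (2) therefore gives $\Psi\le2\sqrt{DL/\kappa}$. This is the third condition in (15).

In Steps 3 and 4, the component of the data along $e$ has the same law under all hypotheses and is independent of the rest. We may therefore keep only the projection onto $V$.

**Step 5: Short records.** Take all $h_j=0$. The data consist of $q$ independent vectors with law $N(0,\Sigma_l)$, where $\Sigma_l=I+(E/q)\Gamma^{(l)}$. Let $\Sigma=I+(E/q)\Gamma$. Both matrices are at least $I$. Bounding the divergence by its symmetrization and using (15), we get
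$$\mathrm{KL}\le\frac q2\operatorname{tr}\big\{\Sigma^{-1}(\Sigma_l-\Sigma)\Sigma_l^{-1}(\Sigma_l-\Sigma)\big\}\le\frac{32\kappa E^2}{q}\le256\alpha^2L\le\frac L{200}.$$
This gives (A).

**Step 6: Long records.** Take the $h_j$ independent and uniform, and fix any hypothesis $l$. Divide the data by $\sqrt{1+E/q}$. Given $\mathbf h=(h_1,\dots,h_n)$, their law on $V^n$ is $N(0,I+aM_{\mathbf h})$, where
$$a=\frac{E}{q+E}\le\frac{2E}{D}\le\sqrt{L/D}.$$
The matrix $M_{\mathbf h}$ has zero diagonal blocks and off-diagonal blocks $\Gamma^{(l)}_{ij}S_{h_i-h_j}$. It is orthogonally conjugate to $(\Gamma^{(l)}-I)\otimes I_V$, so $\|M_{\mathbf h}\|_{\rm op}\le n$. Since $D\ge T\ge n^{12}$, we have $an=o(1)$.

Let $\mathbf h'$ be an independent copy of $\mathbf h$. Gaussian integration gives the $\chi^2$ divergence of the mixture from $N(0,I)$:
$$1+\chi^2=\mathbb E\det\big(I-a^2M_{\mathbf h}M_{\mathbf h'}\big)^{-1/2}.$$
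Expanding the logarithm of the determinant gives
$$-\log\det\big(I-a^2M_{\mathbf h}M_{\mathbf h'}\big)\le a^2\operatorname{tr}(M_{\mathbf h}M_{\mathbf h'})+nq(an)^4 .$$
The last term is at most $n^5L^2/D=o(1)$.

The trace of $S_h$ on $V$ is $D\,\mathbf 1\{h=0\}-1$. The differences $\phi_j=h_j-h_j'$ are independent and uniform, and so
$$1+\chi^2\le(1+o(1))\;\mathbb E\prod_{i=1}^n\exp\Big\{a^2D\sum_{j<i}(\Gamma^{(l)}_{ij})^2\,\mathbf 1\{\phi_i=\phi_j\}\Big\}.$$

Reveal the $\phi_i$ in order. The $i$th factor equals one unless $\phi_i$ repeats an earlier value, which has conditional probability at most $n/T$. By (15), that factor is always at most
$$\exp(4\kappa a^2D)\le\exp(64\alpha^2L)\le\sqrt T .$$
Hence
$$1+\chi^2\le(1+o(1))\,(1+n/\sqrt T)^n=1+o(1).$$
All hypotheses are thus within total variation $o(1)$ of the same law. Any two of them give (B), which completes the proof. ∎

## References

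[TC] Manuscript introducing TC-CyclicClust, trend-corrected cyclic clustering of electrical event waveforms. Unpublished.

Arias-Castro, E. (2011). Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Transactions on Information Theory*. arXiv:0909.2353.

Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chaudhuri, K. and Dasgupta, S. (2010). Rates of convergence for the cluster tree. *NeurIPS*.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics*. arXiv:1109.1244.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *COLT*. arXiv:2402.18378.

Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances in metric measure spaces. arXiv:2606.18301.

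Kaplan, H., Mansour, Y. and Stemmer, U. (2021). The sparse vector technique, revisited. *COLT*.

Liu, X. and Yang, M. C. K. (2009). Simultaneous curve registration and clustering for functional data. *Computational Statistics & Data Analysis*.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statistical Science*.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*.

Paparrizos, J. and Gravano, L. (2015). k-Shape: Efficient and accurate clustering of time series. *SIGMOD*.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*.

Romanov, E., Bendory, T. and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: Sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science*.

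Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
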